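\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\numberwithin{claim}{theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{Hypergraph MIS Needs Polynomially Many Rounds\\ in the Vertex-Centric CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{maximal independent set (MIS)} of an $n$-node hypergraph can be computed in $O(\log^2 n)$ rounds in the LOCAL model. Kutten, Nanongkai, Pandurangan and Robinson, and later Kuhn and Zheng, asked whether poly-logarithmic time is also achievable with short messages. We show that the answer is no in the vertex-centric CONGEST model, where each node knows all hyperedges that contain it: every randomized algorithm needs $\Omega(n^{1/26})$ rounds. As $O(\sqrt n)$ rounds suffice, the complexity of the problem in this model is $n^{\Theta(1)}$.

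The lower bound holds even in the congested clique, and it remains polynomial for messages of $2^{n^{1-\epsilon}}$ bits, for every fixed $\epsilon>0$. It also holds in the server-client model, provided that in each round a server sends one broadcast and only polynomially many individual messages. The hard hypergraphs have polynomial dimension and up to $2^n$ hyperedges. The result does not cover hypergraphs with polynomially many hyperedges, or the unrestricted server-client model.

The proof uses threshold constraints to build hypergraphs in which \emph{every} MIS nearly determines the solution of a pointer chasing problem. The information that nodes share through their common hyperedges is handled by a reduction from number-on-the-forehead set disjointness.
\end{abstract}

\section{Introduction}

Let $\cH=(\mathcal V,\mathcal E)$ be a hypergraph with $n$ nodes. A set of nodes is \emph{independent} if it contains no hyperedge, and a \emph{maximal independent set (MIS)} is an independent set that cannot be extended. Every family of node sets that is closed under taking subsets arises in this way, so hypergraph MIS is the general problem of finding a maximal feasible selection. It has a trivial sequential solution: scan the nodes in any order, and add each node that fits.

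In simple graphs, an MIS can be found in $O(\log n)$ rounds in the CONGEST model, where messages have $O(\log n)$ bits~\cite{alon86,luby86}. Kutten et al.~\cite{kutten14} began the distributed study of the problem in hypergraphs, allowing arbitrary dimension and exponentially many hyperedges. They considered two representations. In the \emph{vertex-centric} one, each node knows its hyperedges and talks to their other members. In the \emph{server-client} one, each hyperedge is a processor of its own. For both they obtained $O(\log^2 n)$ rounds in the LOCAL model, where messages are unbounded. In the CONGEST model, their best bound in terms of $n$ alone was $O(\sqrt n)$. They left open whether this gap is real. Kuhn and Zheng~\cite{kuhn18} asked again for a poly-logarithmic time CONGEST algorithm, and gave one for linear hypergraphs in the server-client representation.

In this paper, we show that the gap is real in the vertex-centric representation.

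\bigskip\noindent{\bf A Polynomial Lower Bound.} We work in a strong model: each node knows its hyperedges, and in each round all nodes simultaneously write $B$ bits on a shared blackboard. We prove that computing an MIS with probability at least $1/n$ takes
\[
\Omega\Big(\min\big\{n^{1/26},\ (n/\log B)^{1/15}\big\}\Big)-O(1)
\]
rounds (Theorem~\ref{thm-main}). This gives $\Omega(n^{1/26})$ rounds in the vertex-centric CONGEST model and in the congested clique. To our knowledge, no super-polylogarithmic lower bound was known for the problem in either model. The bound stays polynomial up to $B=2^{n^{1-\epsilon}}$, whereas one round is enough for $B=2^n$.

The result has two limits. First, the hard hypergraphs have superpolynomially many hyperedges. We rule out running times that are poly-logarithmic in the number of nodes, but not running times that are poly-logarithmic in the number of hyperedges. Second, in the server-client representation such a hypergraph gives each server superpolynomially many links. There our bound applies only if, in each round, a server sends one broadcast and at most polynomially many individual messages. The clients need not be restricted.

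\bigskip\noindent{\bf Forcing Every MIS to Chase Pointers.} The sequential algorithm writes only $n$ bits in total, so the lower bound has to be about rounds and not about the amount of communication. The natural source of such a bound is pointer chasing. The difficulty is that the algorithm may output any MIS. It can postpone the nodes that are meant to encode a pointer, select the others first, and end in a maximal set that encodes nothing.

Our starting point is the threshold constraints that Kuhn and Zheng~\cite{kuhn18} introduced to define \emph{generalized MIS (GMIS)}. We split the nodes into blocks. A block \emph{holds} a label if its selected nodes satisfy one of several threshold constraints attached to that label. The thresholds grow from stage to stage, in such a way that a block that misses a label at one stage holds few labels at the previous stage. Each constraint of our hypergraph involves a set of blocks. It demands that many of them hold a common input, and that \emph{at least one} of them holds the corresponding output. Consequently, blocks that miss the correct output obstruct one another and must be few, while they do not obstruct a block that holds it. We conclude that in every MIS, some block is at least half full and holds the correct label at the last stage.

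\bigskip\noindent{\bf Dealing with Shared Hyperedges.} The second difficulty is that a hyperedge is known to all of its members, so the inputs of the nodes overlap heavily. We group the blocks into teams and use two kinds of data. Each team has a private table, which yields one share of the next pointer. In addition, there are sets of pointers that are seen by all blocks but one. These sets decide which pointers a constraint accepts, and the correct pointer is their only common element. By Sherstov's lower bound for set disjointness~\cite{sherstov14}, the algorithm does not notice if we add many more common elements. After this change the sets can be made public. Only the private tables remain, and round elimination applies.

\section{Related Work}

The $O(\sqrt n)$ bound goes back to the parallel algorithm of Karp, Upfal and Wigderson~\cite{karp88}. For hypergraphs of dimension $d$, Harris~\cite{harris19} gave a CONGEST algorithm with running time $(\log n)^{2^{d+3}+O(1)}$, improving on~\cite{kutten14}. Kuhn and Zheng~\cite{kuhn18} obtained poly-logarithmic time for MIS in linear hypergraphs of any dimension, and for GMIS in linear hypergraphs of constant dimension. In the LOCAL model, Balliu et al.~\cite{balliu23} studied how the complexity depends on the degree and the dimension.

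As a function of $n$, the distributed lower bounds for hypergraph MIS that we know of are inherited from simple graphs. Khoury and Schild~\cite{khoury26} proved an $\Omega(\log n/\log\log n)$ bound in the LOCAL model. Assadi, Kol and Zhang~\cite{assadi22} proved an $\Omega(\log\log n)$ bound in the blackboard model with poly-logarithmic bandwidth, where shared edges are already the main obstacle. In the congested clique, simple graphs admit an $O(\log\log n)$ round algorithm~\cite{ghaffari18}. Drucker, Kuhn and Oshman~\cite{drucker14} showed that strong lower bounds for graph problems in the congested clique would imply new circuit lower bounds. This barrier does not apply here, since our inputs are superpolynomially long. Adamson, Rosenbaum and Spirakis~\cite{adamson26} proved polynomial lower bounds for enumeration problems on hypergraphs in the same model. Their argument rests on the size of the output, while here each node outputs one bit.

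Several of our ingredients have known origins. Karp, Upfal and Wigderson~\cite{karp88} used a hidden partition with increasing thresholds to prove a polynomial round lower bound for algorithms that only have an independence oracle. Their instance is easy in our setting, because each node can read its part off its hyperedges, but we borrow the increasing thresholds. Pointer chasing and round elimination are classical~\cite{nisan93,miltersen98}. Our version follows Alon et al.~\cite{alon15}, who hide one correlated instance among instances that are independent across the players. Number-on-the-forehead disjointness was applied to the broadcast congested clique in~\cite{drucker14}.

\section{Model and Problem}

The nodes of a hypergraph are numbered $1,\dots,n$. Hyperedges have at least two nodes, and the \emph{dimension} is the largest size of a hyperedge. Communication is synchronous, local computation is free, and $n$ is known. At the end, each node outputs whether it belongs to the MIS. Logarithms are binary.

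In the \emph{vertex-centric CONGEST model}~\cite{kutten14}, each node initially knows every hyperedge that contains it. In each round, it may send $O(\log n)$ bits to each node with which it shares a hyperedge. The \emph{congested clique} has the same initial knowledge, but all pairs of nodes may communicate.

In the \emph{server-client model}~\cite{kutten14,kuhn18}, there is a server for each node and a client for each hyperedge, and each client is linked to its members. We call an algorithm in this model \emph{server-limited} if, in each round, each server sends one $O(\log n)$-bit message to all of its clients, and individual $O(\log n)$-bit messages to at most $n^{O(1)}$ of them. Clients may send arbitrary messages. Local broadcast and tree aggregation, the primitives used in~\cite{kuhn18}, are server-limited.

In a \emph{blackboard protocol} with \emph{bandwidth} $B\ge2$, each node again knows the hyperedges that contain it. In each round, all nodes simultaneously write $B$ bits each on a board that everyone can read. The nodes have public random coins.

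\begin{fact}\label{fact-models}
An $r$-round algorithm in the vertex-centric CONGEST model, an $r$-round congested clique algorithm, and an $r$-round server-limited algorithm can each be simulated by an $r$-round blackboard protocol with bandwidth $n^{O(1)}$.
\end{fact}

\begin{proof}
In the first two cases, each node writes all of its messages on the board. In the third case, name each client by the $n$-bit characteristic vector of its hyperedge, and take its coins from the public coins. Each server writes its broadcast, and its individual messages with the names of their recipients. The state of a client is then determined by its name, the public coins and the board. So each server can compute the messages that its clients send to it.
\end{proof}

We use one result from communication complexity. In \emph{$K$-party set disjointness}, the input consists of subsets $Y_1,\dots,Y_K$ of a universe of size $N$. Player $x$ sees all sets except $Y_x$. The players write on a common board, for any number of rounds, and must decide whether $\bigcap_xY_x$ is empty. Protocols of this kind are called \emph{number-on-the-forehead (NOF)} protocols.

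\begin{theorem}[Sherstov~\cite{sherstov14}; see also Rao and Yehudayoff~\cite{rao15}]\label{thm-sherstov}
Every public-coin NOF protocol that solves $K$-party set disjointness with error at most $1/3$ writes $\Omega(\sqrt N/(K2^K))$ bits.
\end{theorem}

\section{Storing Labels with Thresholds}\label{sec-labels}

In this section, we show how the selected nodes of one block can store labels. Let $T\ge2$ and $\ell\ge2T$ be integers. For each \emph{stage} $t\in\{1,\dots,T\}$, let $\Lambda_t$ be a set of at most $2^\ell$ \emph{labels}. Define
\[
M=2T,\qquad \sigma=8T\ell,\qquad b=4MT\sigma=64T^3\ell,\qquad P=65T^3 .
\]
A \emph{block} is a set of $b$ nodes. For each stage $t$ and each label $a\in\Lambda_t$, we fix a partition $\Pi_{t,a}$ of the block into $M$ parts of equal size. A subset $A$ of the block \emph{holds $a$ at stage $t$} if some part of $\Pi_{t,a}$ contains at most $t\sigma$ nodes of $A$. Otherwise $A$ \emph{misses} $a$ at stage $t$. If $A$ holds a label, then so does every subset of $A$.

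\begin{lemma}\label{lemma-labels}
The partitions can be chosen so that the following hold for every subset $A$ of the block.
\begin{enumerate}
\item[(a)] If $A$ misses some label at stage $t\ge2$, then $A$ holds at most $P$ labels at stage $t-1$.
\item[(b)] If $|A|\ge b/2$, then $A$ holds at most $P$ labels at stage $T$.
\item[(c)] If $A$ holds $a_t$ at stage $t$ for every $t$, then there are at least $b/2$ nodes $v$ in the block such that $A\cup\{v\}$ also holds $a_t$ at stage $t$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly at random. Fix a stage $t$, a label $a\in\Lambda_t$, and a set $A$ of size exactly $M(t+1)\sigma$. The number of nodes of $A$ in a given part of $\Pi_{t,a}$ is hypergeometric with mean $(t+1)\sigma$. The Chernoff bound applies to sampling without replacement~\cite{hoeffding63}. So this number is at most $t\sigma$ with probability at most
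\[
\exp\Big(-\frac{\sigma}{2(t+1)}\Big)\le\exp\Big(-\frac{\sigma}{4T}\Big)=e^{-2\ell}.
\]
Since $M\le\ell\le(e^2/4)^\ell$, the set $A$ holds $a$ with probability at most $Me^{-2\ell}\le4^{-\ell}$. Take a union bound over $t$, over $A$, and over all sets of $P$ labels. The probability that some such $A$ holds $P$ labels at its stage $t$ is at most
\[
T\cdot2^b\cdot2^{\ell P}\cdot4^{-\ell P}=T\cdot2^{-T^3\ell}<1 .
\]
Fix partitions for which this does not happen. By passing to a subset, every $A$ with $|A|\ge M(t+1)\sigma$ holds at most $P$ labels at stage $t$.

If $A$ misses a label at stage $t$, then it has more than $t\sigma$ nodes in each of $M$ disjoint parts. Hence $|A|>Mt\sigma$, which gives (a). Property (b) follows from $b/2=2MT\sigma\ge M(T+1)\sigma$. For (c), pick for each $t$ a part of $\Pi_{t,a_t}$ with at most $t\sigma$ nodes of $A$. These parts cover at most $Tb/M=b/2$ nodes, and every node $v$ outside them has the required property.
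\end{proof}

Note that $P$ does not depend on $\ell$. This will let us choose the number of blocks first, and the length of the labels afterwards.

\section{Hypergraphs in Which Every MIS Chases Pointers}\label{sec-hypergraph}

\subsection{The Construction}

The construction has two integer parameters: the number $k\ge2$ of pointers, and a word length $q$. Let $T=2k$ and $P=65T^3$, and define
\[
u=2TP,\qquad f_t=2tu\quad(0\le t\le T),\qquad U=53u .
\]
There are $L=TU$ \emph{teams}, each consisting of $D=2T^2u$ blocks. All blocks are disjoint, and their total number is $K=LD=\Theta(k^{11})$.

We require $q\ge K$. Let $\F$ be the field with $Q=2^q$ elements, and identify the teams with $L$ distinct elements of $\F$. A \emph{pointer} is a polynomial over $\F$ of degree at most $13$, and $Z$ is the set of all pointers. The \emph{share} of team $i$ in pointer $z$ is $z(i)$. Two distinct pointers have the same share for at most $13$ teams. A \emph{history} is a sequence of pointers.

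For each $j\in\{1,\dots,k\}$ there are two stages. Stage $2j-1$ is a \emph{share stage}, with labels $\Lambda_{2j-1}=Z^{j-1}\times\F$. Stage $2j$ is a \emph{pointer stage}, with labels $\Lambda_{2j}=Z^j$. We apply Lemma~\ref{lemma-labels} to every block, with $\ell=14kq$. Hence $b=\Theta(k^4q)$, and the blocks contain
\begin{equation}\label{eq-size}
Kb=\Theta(k^{15}q)
\end{equation}
nodes in total. Given a set $A$ of nodes, we say that a block $x$ holds (or misses) a label if $A\cap x$ does. By convention, every block holds the empty history at stage $0$.

\medskip\noindent{\bf Instances.} An \emph{instance} consists of the following data:
\begin{itemize}
\item for each team $i$, a \emph{table} $F_i:Z^0\cup Z^1\cup\dots\cup Z^{k-1}\to\F$;
\item for each $j\in\{1,\dots,k\}$ and each block $x$, a set $X_{j,x}\subseteq Z$, such that $\bigcap_xX_{j,x}\ne\emptyset$ for every $j$.
\end{itemize}
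Let $\Gamma$ be a set of blocks. A history $(\zeta_1,\dots,\zeta_j)$ is \emph{$\Gamma$-plausible} if $\zeta_h\in X_{h,y}$ for every $h\le j$ and every block $y$ \emph{outside} $\Gamma$.

\medskip\noindent{\bf Clauses.} A \emph{clause} is a condition on a set $A$ of nodes that involves only a given set $\Gamma$ of blocks. For each $j\in\{1,\dots,k\}$, there are two kinds of clauses.
\begin{itemize}
\item \textbf{Share clauses} (stage $t=2j-1$). There is one for each team $i$ and each set $\Gamma$ of $f_t-u$ blocks of team $i$. It is satisfied if there is a $\Gamma$-plausible history $\zeta\in Z^{j-1}$ such that
\begin{enumerate}
\item[(S1)] at least $u$ blocks of $\Gamma$ hold $\zeta$ at stage $t-1$, and
\item[(S2)] at least one block of $\Gamma$ holds $(\zeta,F_i(\zeta))$ at stage $t$.
\end{enumerate}
\item \textbf{Pointer clauses} (stage $t=2j$). There is one for each set $C$ of $U$ teams and each choice of a set $\Gamma_i$ of $f_t$ blocks from every team $i\in C$. Let $\Gamma=\bigcup_{i\in C}\Gamma_i$. The clause is satisfied if there is a $\Gamma$-plausible history $(\zeta,z)\in Z^{j-1}\times Z$ such that
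\begin{enumerate}
\item[(P1)] for every $i\in C$, at least $u$ blocks of $\Gamma_i$ hold $(\zeta,z(i))$ at stage $t-1$, and
\item[(P2)] at least one block of $\Gamma$ holds $(\zeta,z)$ at stage $t$.
\end{enumerate}
\end{itemize}

\noindent{\bf The hypergraph.} For $n\ge Kb$, the hypergraph $\cH$ of an instance consists of the blocks and $n-Kb$ isolated nodes. For each clause, every subset of $\bigcup_{x\in\Gamma}x$ that violates the clause is a hyperedge. Plausible histories always exist, and sets with at most one node hold all labels. So every hyperedge has at least two nodes.

\subsection{The Analysis}

We start with two observations.

\begin{fact}\label{fact-independent}
A set of nodes is independent in $\cH$ if and only if it satisfies all clauses.
\end{fact}

\begin{proof}
If $A$ violates a clause, then the part of $A$ in the blocks of that clause is a hyperedge. If $A$ satisfies all clauses, then so do its subsets, because holding a label is preserved under taking subsets. Hence no subset of $A$ is a hyperedge.
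\end{proof}

\begin{fact}\label{fact-view}
Let $v$ be a node in block $x$ of team $i$. The hyperedges containing $v$ are determined by the table $F_i$ and the sets $X_{j,y}$ with $y\ne x$.
\end{fact}

\begin{proof}
These hyperedges come from clauses with $x\in\Gamma$. Such a clause uses only sets $X_{j,y}$ with $y\notin\Gamma$. It uses no table, unless it is a share clause of team $i$.
\end{proof}

An instance is \emph{consistent} with the history $(z_1,\dots,z_k)$ if, for all $j$ and all teams $i$,
\[
\bigcap_xX_{j,x}=\{z_j\}\qquad\text{and}\qquad F_i(z_1,\dots,z_{j-1})=z_j(i).
\]
For the rest of this section, fix such an instance and an independent set $\cI$ of its hypergraph. Holding and missing refer to $\cI$.

We call the prefixes $z_{\le j}=(z_1,\dots,z_j)$ \emph{true}, and all other histories \emph{false}. True histories are $\Gamma$-plausible for every $\Gamma$. A false history $\zeta$ has $\zeta_h\ne z_h$ for some $h$, and so $\zeta_h\notin X_{h,y}$ for some block $y$. Fix one such block and call it the \emph{owner} of $\zeta$. Then $\zeta$ is $\Gamma$-plausible only if its owner belongs to $\Gamma$.

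The \emph{true label} of a block in team $i$ is $(z_{\le j-1},z_j(i))$ at stage $2j-1$, and $z_{\le j}$ at stage $2j$. A team \emph{fails} stage $t$ if at least $f_t$ of its blocks miss their true label at stage $t$.

Suppose that $W$ is a set of exactly $f_t$ blocks that miss their true label at stage $t$. Call a label of stage $t-1$ \emph{popular in $W$} if at least $u$ blocks of $W$ hold it. By Lemma~\ref{lemma-labels}(a), each block of $W$ holds at most $P$ labels at stage $t-1$. (For $t=1$ there is only one such label.) Hence
\begin{equation}\label{eq-popular}
\text{the number of labels that are popular in $W$ is at most } f_tP/u\le 2TP=u .
\end{equation}
The next two lemmas use this bound to limit the failures.

\begin{lemma}\label{lemma-share}
No team fails a share stage.
\end{lemma}

\begin{proof}
Assume that team $i$ fails stage $t=2j-1$. Let $W$ be a set of $f_t$ of its blocks that miss their true label at this stage. Remove from $W$ the owner of every false history that is popular in $W$. By~\eqref{eq-popular}, at least $f_t-u$ blocks remain. Let $\Gamma$ consist of $f_t-u$ of them.

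The share clause of $\Gamma$ is satisfied by means of some $\Gamma$-plausible history $\zeta$. By (S1), $\zeta$ is popular in $W$. It cannot be false, as then its owner would lie outside $\Gamma$. So $\zeta=z_{\le j-1}$, and $(\zeta,F_i(\zeta))$ is the true label. By (S2), a block of $W$ holds this label, a contradiction.
\end{proof}

\begin{lemma}\label{lemma-pointer}
Each pointer stage is failed by fewer than $2U$ teams.
\end{lemma}

\begin{proof}
Assume that $C^*$ is a set of $2U$ teams that fail stage $t=2j$. For each $i\in C^*$, let $W_i$ be a set of $f_t$ blocks of team $i$ that miss $z_{\le j}$ at stage $t$. Call a history $(\zeta,z)\in Z^{j-1}\times Z$ a \emph{candidate} if $(\zeta,z(i))$ is popular in $W_i$ for at least $U$ teams $i\in C^*$.

We first show that there are fewer than $4u$ candidates. Consider the pairs $(i,a)$ such that $i\in C^*$ and $a$ is popular in $W_i$. By~\eqref{eq-popular}, there are at most $2Uu=106u^2$ of them. A candidate $(\zeta,z)$ accounts for at least $U$ such pairs, all of the form $(i,(\zeta,z(i)))$. Two distinct candidates have at most $13$ pairs in common. So $4u$ candidates would account for at least
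\[
4uU-13\binom{4u}{2}\ge212u^2-104u^2>106u^2
\]
distinct pairs, which is impossible.

Remove from $C^*$ every team that contains the owner of a false candidate. Since $4u\le U$, at least $U$ teams remain. Let $C$ consist of $U$ of them, and consider the pointer clause with $\Gamma_i=W_i$ for $i\in C$. It is satisfied by means of some $\Gamma$-plausible history, which is a candidate by (P1). This history cannot be false, as then its owner would lie outside $\Gamma$. So it is $z_{\le j}$. By (P2), a block of some $W_i$ holds $z_{\le j}$ at stage $t$, a contradiction.
\end{proof}

So far we have only used independence. We now use maximality. For any set $A$ of nodes, let $\cL(A)$ be the set of histories in $Z^k$ that are held at stage $T$ by $A\cap x$ for some block $x$ with $|A\cap x|\ge b/2$. This list does not depend on the instance. By Lemma~\ref{lemma-labels}(b), it has at most $KP\le Kb\le n$ entries.

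\begin{theorem}\label{thm-forcing}
If an instance is consistent with $(z_1,\dots,z_k)$, then $(z_1,\dots,z_k)\in\cL(\cI)$ for every MIS $\cI$ of its hypergraph.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma-share} and~\ref{lemma-pointer}, fewer than $2kU=L$ teams fail some stage. Let $i$ be a team that fails no stage. The number of its blocks that miss a true label at some stage is less than $\sum_{t=1}^Tf_t=T(T+1)u\le D$. So team $i$ contains a block $x$ that holds its true label at every stage.

By Lemma~\ref{lemma-labels}(c), there are at least $b/2$ nodes $v\in x$ such that $x$ still holds all of its true labels with respect to $\cI\cup\{v\}$. Fix such a node. We check that $\cI\cup\{v\}$ satisfies every clause. Clauses with $x\notin\Gamma$ are unaffected. For a clause of stage $t$ with $x\in\Gamma$, we use the true history, which is $\Gamma$-plausible. The block $x$ itself provides (S2) or (P2). For the other conditions, note that the same blocks hold their true labels as before $v$ was added.
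\begin{itemize}
\item A share clause containing $x$ consists of $f_t-u=f_{t-1}+u$ blocks of team $i$. If $t=1$, then (S1) holds by convention. Otherwise it holds because team $i$ does not fail stage $t-1$.
\item A pointer clause contains $f_t=f_{t-1}+2u$ blocks from each of its teams. By Lemma~\ref{lemma-share}, none of these teams fails stage $t-1$. So (P1) holds.
\end{itemize}
Thus $\cI\cup\{v\}$ is independent, and $v\in\cI$ by maximality. It follows that $|\cI\cap x|\ge b/2$. Since $x$ holds $(z_1,\dots,z_k)$ at stage $T$, this history is in $\cL(\cI)$.
\end{proof}

\section{The Round Lower Bound}\label{sec-lower}

\subsection{The Distributions}

We need a distributional form of Theorem~\ref{thm-sherstov}. It follows by standard arguments, which we give in Appendix~\ref{appdix-disj}.

\begin{lemma}\label{lemma-disj}
For all integers $K\ge2$, $N\ge32$ and $c\ge1$, there are distributions $\mu_0$ and $\mu_1$ on $K$-tuples of subsets of an $N$-element universe with the following properties. Under $\mu_0$, the sets have no common element. Under $\mu_1$, they have exactly one common element, and it is uniformly distributed. Every public-coin NOF protocol that writes at most $c$ bits satisfies
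\[
\Pr_{\mu_0}[\text{accept}]-\Pr_{\mu_1}[\text{accept}]\le C_0\cdot\frac{\sqrt{cK2^K}\cdot\log N}{N^{1/4}},
\]
where $C_0$ is an absolute constant.
\end{lemma}

Fix $n$, a bandwidth $B$, and an integer $k\ge2$. Set $q=K+\lceil10\log(nB)\rceil$, so that
\begin{equation}\label{eq-Q}
Q\ge2^K\qquad\text{and}\qquad\sqrt Q\ge(nB)^5 .
\end{equation}
Assume that $Kb\le n$. Since $b\ge kq$, the products $kq$, $kK$ and $k^2L$ are then all at most $n$.

Write a pointer as $(s,\tau)$, where $s\in\F^2$ consists of its two highest coefficients and $\tau\in\F^{12}$ consists of the others. The constant coefficient is part of $\tau$. So for fixed $s$ and uniformly random $\tau$, the share of each team is uniform in $\F$.

Take $\mu_0$ and $\mu_1$ from Lemma~\ref{lemma-disj}, with one player for each block, with universe $\F^{12}$, and with $c=knB$. The \emph{real distribution} on instances is sampled as follows.
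\begin{enumerate}
\item Choose $s_1,\dots,s_k\in\F^2$ independently and uniformly.
\item Independently for each $j$ and each $s\in\F^2$, choose a tuple $Y^{j,s}=(Y^{j,s}_x)_x$. Draw it from $\mu_1$ if $s=s_j$, and from $\mu_0$ otherwise. Let $X_{j,x}=\{(s,\tau):s\in\F^2,\ \tau\in Y^{j,s}_x\}$.
\item Let $z_j=(s_j,\tau_j)$, where $\tau_j$ is the common element of the sets in $Y^{j,s_j}$.
\item Set $F_i(z_1,\dots,z_{j-1})=z_j(i)$ for all $i$ and $j$. Choose all other table entries independently and uniformly.
\end{enumerate}
An instance from the real distribution is always consistent with $(z_1,\dots,z_k)$. The \emph{ideal distribution} is sampled in the same way, except that in step 2 every tuple is drawn from $\mu_1$. Its instances are not consistent, but they still define hypergraphs on which a protocol can be run.

\subsection{The Analysis}

Fix a blackboard protocol with bandwidth $B$ and at most $k-2$ rounds. Add one round in which all nodes write their outputs, and let $\cI$ be the set they announce. We say that the protocol \emph{finds the history} if $(z_1,\dots,z_k)\in\cL(\cI)$. Let $p_{\mathrm{real}}$ and $p_{\mathrm{ideal}}$ be the probabilities of this event under the two distributions.

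\begin{lemma}\label{lemma-hybrid}
$p_{\mathrm{real}}\le p_{\mathrm{ideal}}+O(n^{-3})$.
\end{lemma}

\begin{proof}
Condition on $s_1,\dots,s_k$, on the tuples $Y^{j,s_j}$, and on all tables. These have the same joint distribution in both cases, and they determine $(z_1,\dots,z_k)$. The remaining tuples are independent, and there are fewer than $kQ^2$ of them. We change their distributions from $\mu_0$ to $\mu_1$, one tuple at a time.

For the step that changes $Y^{j,s}$, consider the following NOF protocol with input $Y^{j,s}$. The players sample the other remaining tuples with public coins, each from its current distribution. Player $x$ simulates the nodes of block $x$, which is possible by Fact~\ref{fact-view}. The first player also simulates the isolated nodes. The players accept if $(z_1,\dots,z_k)\in\cL(\cI)$. They write at most $knB$ bits, so Lemma~\ref{lemma-disj} applies with $N=Q^{12}$. Summing over all steps and using~\eqref{eq-Q}, we get
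\[
p_{\mathrm{real}}-p_{\mathrm{ideal}}
\le kQ^2\cdot C_0\cdot\frac{\sqrt{knB\cdot K2^K}\cdot12q}{Q^3}
\le\frac{12C_0\cdot kq\cdot\sqrt{kK\cdot nB}}{\sqrt Q}
\le\frac{12C_0}{(nB)^3}.\qedhere
\]
\end{proof}

Under the ideal distribution, the sets $X_{j,x}$ no longer single out the history. We can therefore reveal them, and treat each team as a single player.

\begin{lemma}\label{lemma-elimination}
$p_{\mathrm{ideal}}=O(n^{-3})$.
\end{lemma}

\begin{proof}
Condition on all tuples $Y^{j,s}$, and let $\Sigma_j=\bigcap_xX_{j,x}$. This set contains one pointer for each $s\in\F^2$, so $|\Sigma_j|=Q^2$. Under the conditioning, the pointers $z_j$ are independent, and $z_j$ is uniform in $\Sigma_j$.

Write $\|\cdot\|$ for total variation distance. Let $\beta_{j,i}$ be the distance between the distribution of $z(i)$, for $z$ uniform in $\Sigma_j$, and the uniform distribution on $\F$. Let $\beta_i=\sum_j\beta_{j,i}$ and $\beta=\sum_i\beta_i$.

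For $1\le j\le k$, a \emph{$j$-table} is a function $Z^0\cup\dots\cup Z^{k-j}\to\F$. A $(k+1)$-table is empty. Thus a $j$-table consists of a \emph{root entry}, which is its value on the empty history, and one $(j+1)$-table for each $z\in Z$, which we call its \emph{subtable at $z$}.

We define a game $G_j$ with one player for each team. For $j\le h\le k$, choose $z_h\in\Sigma_h$ independently and uniformly. Player $i$ receives a $j$-table whose value at $(z_j,\dots,z_{h-1})$ is $z_h(i)$, for $j\le h\le k$. All other entries of all tables are independent and uniform. In each round, the players simultaneously write $nB$ bits each. Then a referee, who sees the board and the public coins, lists at most $n$ sequences. The players win if $(z_j,\dots,z_k)$ is listed. Let $w_j(r)$ be the largest probability of winning with $r$ rounds. Private coins do not increase this probability, since they can be fixed.

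By Fact~\ref{fact-view}, player $i$ of $G_1$ can simulate all nodes of team $i$, and one player can also simulate the isolated nodes. So the conditional probability of finding the history is at most $w_1(k-1)$.

The inputs of $G_j$ can be sampled recursively. Choose $z_j$, and give player $i$ the root entry $z_j(i)$. Let the subtables at $z_j$ be the inputs of an independent game $G_{j+1}$ (they are empty if $j=k$). Choose all other subtables independently and uniformly.

\begin{claim}\label{claim-marginal}
In each game $G_j$, the table of player $i$ is within distance $\beta_i$ of a uniform $j$-table.
\end{claim}

\begin{proof}
We prove the bound $\sum_{h\ge j}\beta_{h,i}$ by downward induction on $j$. Replacing the subtable at $z_j$ by a uniform one changes the distribution by at most $\sum_{h>j}\beta_{h,i}$. The subtables are then uniform and independent of the root entry. The root entry is within distance $\beta_{j,i}$ of uniform.
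\end{proof}

\begin{claim}\label{claim-round}
For $j<k$ and $r\ge1$, we have $w_j(r)\le w_{j+1}(r-1)+L\sqrt{nB/Q}+\beta$.
\end{claim}

\begin{proof}
Fix an optimal deterministic $r$-round protocol for $G_j$. For $a\in\F$, let $\kappa_i^a$ be the distribution of the first message of player $i$ when its root entry is $a$ and its subtables are independent and uniform. Let $\kappa_i^{a,z,g}$ be the same distribution, conditioned on the subtable at $z$ being $g$.

Fix $i$ and $a$. The subtables are independent and the message has $nB$ bits. So the mutual informations between the message and the individual subtables sum to at most $nB$. In terms of relative entropy, and with $g$ uniform,
\[
\sum_{z\in Z}\mathbb E_g\,\mathrm{KL}\big(\kappa_i^{a,z,g}\,\big\|\,\kappa_i^a\big)\le nB .
\]
Sum this over the $Q$ values of $a$, keep only the terms with $z\in\Sigma_j$ and $a=z(i)$, and divide by $|\Sigma_j|=Q^2$. The resulting average is at most $nB/Q$. By the inequalities of Pinsker and Jensen,
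\[
\mathbb E_{z\in\Sigma_j}\,\mathbb E_g\,\big\|\kappa_i^{z(i),z,g}-\kappa_i^{z(i)}\big\|\le\sqrt{nB/Q}.
\]
Now let $g_i$ be the input of player $i$ in $G_{j+1}$, and let $z_j\in\Sigma_j$ be uniform and independent of it. By Claim~\ref{claim-marginal},
\begin{equation}\label{eq-tv}
\mathbb E\,\big\|\kappa_i^{z_j(i),z_j,g_i}-\kappa_i^{z_j(i)}\big\|\le\sqrt{nB/Q}+\beta_i .
\end{equation}

We play $G_{j+1}$ with $r-1$ rounds as follows. With public coins, choose $z_j\in\Sigma_j$ uniformly, and then draw a message $m_i$ from $\kappa_i^{z_j(i)}$ independently for each $i$. Player $i$ builds a $j$-table with root entry $z_j(i)$ and with subtable $g_i$ at $z_j$. It samples the other subtables privately and uniformly, conditioned on its first message being $m_i$. (If this is impossible, it chooses them arbitrarily.) The players run rounds $2,\dots,r$ of the protocol, taking the messages $m_i$ as the first round. The referee keeps the listed sequences that start with $z_j$, and deletes their first entry.

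Compare this with an actual run of $G_j$. In both cases, condition on $z_j$, on the tables $g_i$, and on $(z_{j+1},\dots,z_k)$. In the actual run, the first messages are then independent, with distributions $\kappa_i^{z_j(i),z_j,g_i}$. Given these messages, the other subtables are independent across the players, and are distributed exactly as in the simulation. So the two experiments differ only in the distribution of the first messages. By~\eqref{eq-tv}, their distance is at most $L\sqrt{nB/Q}+\beta$.
\end{proof}

We now prove the lemma. Without communication, the list is independent of $z_k$, so $w_k(0)\le n/Q^2$. Applying Claim~\ref{claim-round} $k-1$ times gives
\[
w_1(k-1)\le n/Q^2+kL\sqrt{nB/Q}+k\beta .
\]
It remains to average over the tuples $Y^{j,s}$. For fixed $j$ and $i$, the $Q^2$ shares $z(i)$ with $z\in\Sigma_j$ are independent and uniform in $\F$. The fraction of them that equal a given value has mean $1/Q$ and variance at most $Q^{-3}$. Hence $\mathbb E\beta_{j,i}\le Q\cdot Q^{-3/2}=1/\sqrt Q$, and $\mathbb E\beta\le kL/\sqrt Q$. By~\eqref{eq-Q},
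\[
p_{\mathrm{ideal}}\le\frac{n+kL\sqrt{nB}+k^2L}{\sqrt Q}\le\frac{3(nB)^2}{(nB)^5}=O(n^{-3}).\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm-forcing}, these two lemmas yield our main result.

\begin{theorem}\label{thm-main}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $B\ge2$. If a blackboard protocol with bandwidth $B$ outputs an MIS with probability at least $1/n$ on every $n$-node hypergraph, then its number of rounds is at least
\[
\gamma\cdot\min\big\{n^{1/26},\ (n/\log B)^{1/15}\big\}-2 .
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor\gamma\min\{n^{1/26},(n/\log B)^{1/15}\}\rfloor$. If $k<2$, there is nothing to prove. By~\eqref{eq-size} and the choice of $q$,
\[
Kb=O\big(k^{26}+k^{15}\log n+k^{15}\log B\big),
\]
which is at most $n$ if $\gamma$ is small enough.

Assume that the protocol has at most $k-2$ rounds, and run it on the real distribution. By Theorem~\ref{thm-forcing}, it finds the history whenever it outputs an MIS. So $p_{\mathrm{real}}\ge1/n$. But Lemmas~\ref{lemma-hybrid} and~\ref{lemma-elimination} give $p_{\mathrm{real}}=O(n^{-3})$, a contradiction for large $n$. Hence the protocol has at least $k-1$ rounds.
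\end{proof}

\begin{corollary}\label{cor-congest}
Computing an MIS of arbitrary $n$-node hypergraphs with probability at least $1/2$ takes $\Omega(n^{1/26})$ rounds in the vertex-centric CONGEST model, in the congested clique, and for server-limited algorithms in the server-client model. More generally, for $\log^3n\le d\le n$, it takes $\Omega(d^{1/26})$ rounds in these settings on hypergraphs with dimension at most $d$ and at most $2^d$ hyperedges.
\end{corollary}

\begin{proof}
Given a hypergraph on $d$ nodes, add $n-d$ isolated nodes, and let the first node simulate them. By Fact~\ref{fact-models}, we obtain a blackboard protocol for all $d$-node hypergraphs, with bandwidth $B=n^{O(1)}$. Since $\log B=O(d^{1/3})$, we have $(d/\log B)^{1/15}=\Omega(d^{2/45})$, and $2/45>1/26$. Now apply Theorem~\ref{thm-main}.
\end{proof}

By Markov's inequality, the same bounds hold for the expected running time of algorithms that never err. They also hold for GMIS, which contains MIS as a special case, and for minimal hitting sets, which are the complements of maximal independent sets.

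\section{Summary and Discussion}

We have shown that hypergraph MIS takes $n^{\Theta(1)}$ rounds in the vertex-centric CONGEST model, although it takes $O(\log^2n)$ rounds in the LOCAL model. Kuhn and Zheng~\cite{kuhn18} achieved, for linear hypergraphs, a poly-logarithmic bound whose degree does not depend on the dimension. By Corollary~\ref{cor-congest}, no such bound holds for general hypergraphs in the vertex-centric model: for each constant $c$, quasi-polynomially many hyperedges already rule out $O(\log^cn)$ rounds.

Two questions remain. The first is the correct exponent, which lies between $1/26$ and $1/2$. We have chosen the parameters for simplicity. The second is the unrestricted server-client model. There the total bandwidth grows with the number of hyperedges, and is within a polynomial factor of the length of the entire input. Our use of set disjointness needs the communication to be far smaller than the input, so a lower bound in that model would require a different argument.

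\begin{thebibliography}{99}

\bibitem{adamson26}
D.~Adamson, W.~Rosenbaum, and P.~G. Spirakis.
Distributed triangle and simplex enumeration in hypergraphs.
arXiv:2602.17834, 2026.

\bibitem{alon86}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7(4):567--583, 1986.

\bibitem{alon15}
N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein.
Welfare maximization with limited interaction.
In \emph{FOCS}, 2015.

\bibitem{assadi22}
S.~Assadi, G.~Kol, and Z.~Zhang.
Rounds vs communication tradeoffs for maximal independent sets.
In \emph{FOCS}, 2022. arXiv:2209.09049.

\bibitem{balliu23}
A.~Balliu, S.~Brandt, F.~Kuhn, and D.~Olivetti.
Distributed maximal matching and maximal independent set on hypergraphs.
In \emph{SODA}, 2023. arXiv:2211.01945.

\bibitem{drucker14}
A.~Drucker, F.~Kuhn, and R.~Oshman.
On the power of the congested clique model.
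In \emph{PODC}, 2014.

\bibitem{ghaffari18}
M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld.
Improved massively parallel computation algorithms for MIS, matching, and vertex cover.
In \emph{PODC}, 2018.

\bibitem{harris19}
D.~G. Harris.
Derandomized concentration bounds for polynomials, and hypergraph maximal independent set.
In \emph{SODA}, 2018. Extended version: arXiv:1609.06156.

\bibitem{hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{karp88}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{Journal of Computer and System Sciences}, 36(2):225--253, 1988.

\bibitem{khoury26}
S.~Khoury and A.~Schild.
No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model.
arXiv:2610.18215, 2026.

\bibitem{kuhn18}
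F.~Kuhn and C.~Zheng.
Efficient distributed computation of MIS and generalized MIS in linear hypergraphs.
arXiv:1805.03357, 2018.

\bibitem{kutten14}
S.~Kutten, D.~Nanongkai, G.~Pandurangan, and P.~Robinson.
Distributed symmetry breaking in hypergraphs.
In \emph{DISC}, 2014. arXiv:1405.1649.

\bibitem{luby86}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM Journal on Computing}, 15(4):1036--1053, 1986.

\bibitem{miltersen98}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem{nisan93}
N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem{rao15}
A.~Rao and A.~Yehudayoff.
Simplified lower bounds on the multiparty communication complexity of disjointness.
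In \emph{CCC}, pages 88--101, 2015.

\bibitem{sherstov14}
A.~A. Sherstov.
Communication lower bounds using directional derivatives.
\emph{Journal of the ACM}, 61(6), 2014.

\bibitem{valiant86}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proof for Set Disjointness}\label{appdix-disj}

The proof combines the minimax theorem with the isolation idea of Valiant and Vazirani~\cite{valiant86}.

\begin{proof}[Proof of Lemma~\ref{lemma-disj}]
Consider the following finite zero-sum game. The maximizer picks a deterministic NOF protocol that writes at most $c$ bits. The minimizer picks a tuple $Y^0$ with no common element and a tuple $Y^1$ with exactly one. The payoff is $\mathbf 1[Y^0\text{ is accepted}]-\mathbf 1[Y^1\text{ is accepted}]$. Let $\epsilon\ge0$ be the value of the game.

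Let $\mu_0$ and $\mu_1$ be the marginals of an optimal mixed strategy of the minimizer. Every deterministic protocol, and hence every public-coin protocol, with at most $c$ bits satisfies $\Pr_{\mu_0}[\text{accept}]-\Pr_{\mu_1}[\text{accept}]\le\epsilon$. This remains true if we apply a uniformly random permutation of the universe to both distributions, since the players could apply it themselves. The common element under $\mu_1$ is then uniform.

It remains to bound $\epsilon$, and we may assume $\epsilon>0$. An optimal mixed strategy of the maximizer is a public-coin protocol. Its acceptance probability on any tuple with no common element exceeds its acceptance probability on any tuple with exactly one by at least $\epsilon$. Repeating it $O(\epsilon^{-2}\log N)$ times gives a test that distinguishes these two kinds of tuples with error at most $N^{-2}$.

We use the test to solve set disjointness without a promise. For each $h\in\{1,\dots,\lceil\log N\rceil+1\}$, do the following $20$ times. With public coins, keep each element of the universe independently with probability $2^{-h}$, delete the other elements from all sets, and run the test. Report a common element if any run does.

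If there is no common element, the error probability is at most $20(\lceil\log N\rceil+1)/N^2\le1/3$. If there are $m\ge1$ common elements, then one of the rates $p=2^{-h}$ satisfies $1/4<mp\le1/2$. At this rate, exactly one common element is kept with probability $mp(1-p)^{m-1}\ge mp(1-mp)\ge3/16$. So the error probability is at most $(13/16)^{20}+N^{-2}\le1/3$.

This protocol writes $O(c\,\epsilon^{-2}\log^2N)$ bits. By Theorem~\ref{thm-sherstov}, we get $\epsilon^2=O(cK2^K\log^2N/\sqrt N)$, as claimed.
\end{proof}

\end{document}
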